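# How many passes does a graph kernel need? A threshold at degree two

Claude

*Autonomous unpublished manuscript*

## Abstract

The KONG graph kernels of Draief, Kutzkov, Scaman and Vojnovic compare the $k$-grams of strings collected from depth-$h$ neighborhoods. They can be sketched in $h$ passes over an edge stream using near-linear space. We determine how many of these passes are needed. We consider directed graphs on at most $n$ nodes, the Weisfeiler-Lehman traversal, a constant kernel degree $p$, constant $k$ and alphabet size, and depth $3\le h=o(\log n/\log\log n)$.

For polynomial kernels of degree $p\ge3$, all $h$ passes are necessary, even on unlabeled graphs and even for approximation within a factor $n^{p-2-\gamma}$, for any constant $0<\gamma\le p-2$. The exponent $p-2$ is optimal. For degree $p\le2$ with small constant relative error, and for cosine kernels with small constant error per node pair, exactly $\lceil h/2\rceil$ passes are needed. We also show that saving one pass for $p\ge3$ raises the space for a factor-2 approximation to $n^{1+\Theta(1/h)}$.

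## 1 Introduction

Many methods for learning from graphs aggregate information from the neighbors of every node $h$ times, apply a nonlinear map at every node, and add up the results. If the edges do not fit in memory, each aggregation step is naturally implemented by one pass over them. The KONG framework [9] is a clean instance of this pattern, and its streaming theorem [9, Theorem 2] computes polynomial and cosine kernels in $h$ passes with one small sketch per node.

It is not clear that $h$ passes are needed. A kernel is a sum over nodes, so an algorithm does not have to recover the representation of each node. Moreover, a walk of length $h$ can be explored from both ends in $\lceil h/2\rceil$ passes.

We show that the answer depends on the degree of the final nonlinearity. Up to degree two, exploring from both ends works and is optimal. From degree three on, no pass can be saved. The hard instance has two ingredients: (a) a layered random graph in which $h-2$ passes are spent on locating the nodes that lead to a large star, and (b) a bundle of parallel two-step paths, planted on one of these nodes, which takes two more passes to find. The bundle is too small to affect the second moment of the string lengths appreciably, but it can dominate any higher moment.

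**Related work.** The closest lower bounds concern distances. Feigenbaum et al. [10] showed that listing the nodes at distance $h$ from a source is hard, and Guruswami and Onak [11] observed that this holds for up to $h-1$ passes. That task has an output for every node.

For a decision problem, [11] proves that $h-1$ passes need $n^{1+\Omega(1/h)}$ space, up to factors polynomial in $h$ and $\log n$, to test whether two depth-$h$ neighborhoods intersect. An intersection changes a single one of polynomially many comparable terms of a kernel, so this does not give a constant gap. Later work strengthens the space bound for reachability [4, 7] and the approximation factor for distances [3]. These problems ask for a path between two specified nodes, which can be decided in $\lceil h/2\rceil$ passes when the path has at most $h$ edges.

We take from [10, 11] the idea of overlaying many pointer chasing instances. Our analysis follows the round-by-round method of [13, 15], and a single random first pointer also appears in [8]. The new element is the planted bundle, which turns one equality test into a polynomial gap without losing a pass.

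A threshold at $p=2$ is familiar from frequency moments [2, 5]. There the space bounds are sublinear in the dimension, so they do not constrain a semi-streaming algorithm. Norms of a product of two factors are studied in [12, 14], which corresponds to depth two. On the algorithmic side, we borrow multiplication from both ends from Braverman et al. [6], who used it for Schatten norms. We also use error reduction by Richardson iteration, applied to random walks in [1].

**Contributions.** In the setting of the abstract, the optimal number of passes with $n\,\mathrm{polylog}(n)$ space is as follows. Here $0<\varepsilon\le 1/10$ and $0<\gamma\le p-2$ are constants.

| Base kernel | Accuracy | Passes |
|---|---|---|
| polynomial, $p\le2$ | relative error $\varepsilon$ | exactly $\lceil h/2\rceil$ |
| cosine, any $p$, at least two labels | additive error $\varepsilon$ per node pair | exactly $\lceil h/2\rceil$ |
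| polynomial, $p\ge3$ | any factor from $1$ to $2n^{p-2-\gamma}$ | exactly $h$ |
| polynomial, $p\ge3$ | factor $2n^{p-2}$ | at most $\lceil h/2\rceil$ |

- Our main result is the lower bound in the third row (Theorem 1). It shows that the pass count of [9] cannot be improved. To our knowledge, no bound above $\lceil h/2\rceil$ was known for any constant-factor approximation. For $k=1$, factor 2 and two labels, the bound also holds on undirected graphs (Theorem 3).
- In the other rows we halve the pass count of [9] (Theorem 4). For the first two rows we prove that this is optimal (Theorem 2).
- The space exponent $1+\Theta(1/h)$ and the range $h=o(\log n/\log\log n)$ in the main result are best possible (Theorem 5).

**Paper outline.** Section 2 defines the kernels and the model. Section 3 proves the lower bounds and then gives the algorithms. Section 4 lists open questions.

## 2 Preliminaries

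**Notation and problem formulation.** The input consists of two directed graphs $G,H$ without parallel edges, on $n_G,n_H\le n$ nodes. Each node $v$ has a label $\ell(v)\in\mathcal L$, and a graph is *unlabeled* if all its labels are equal. The parameters $p$, $k$ and $|\mathcal L|$ are constant positive integers, $h\ge3$, and $n$ is sufficiently large. The notation $\tilde O$ hides factors polynomial in $h$, $\log n$ and $\log(1/\varepsilon)$. For a matrix, $\|\cdot\|_p$ is the entrywise $p$-norm.

**Strings and kernels.** Let $u_1,\dots,u_d$ be the ordered out-neighbors of $v$. The Weisfeiler-Lehman traversal of [9] defines
$$s_v^0=\ell(v),\qquad s_v^i=\ell(v)\,s_{u_1}^{i-1}\cdots s_{u_d}^{i-1},\qquad S_v=s_v^h .$$
Thus $S_v$ has one letter for each walk of length at most $h$ from $v$, namely the label of its endpoint. We write $w(v)=|S_v|$ for the number of these walks.

The breadth-first traversal of [9] lists the same letters in another order. Our lower bounds hold for it with the same proofs, and for $k=1$ the two traversals give identical kernels.

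Let $\phi(s)$ be the vector of $k$-gram counts of a string $s$, and let $X_G$ be the matrix with rows $\phi(S_v)$. The polynomial and cosine kernels are
$$K_p(G,H)=\sum_{v\in G,\,u\in H}\langle\phi(S_v),\phi(S_u)\rangle^p=\|X_GX_H^T\|_p^p,$$
$$C_p(G,H)=\sum_{v\in G,\,u\in H}\cos(\phi(S_v),\phi(S_u))^p .$$
A cosine involving a zero vector is $0$. For unlabeled graphs,
$$K_p(G,H)=M_p(G)M_p(H),\qquad\text{where } M_p(G)=\sum_{v\in G}\max(w(v)-k+1,0)^p. \tag{1}$$

**Graph streams.** Nodes and labels are known in advance. Edges arrive in an adversarial order, the same in every pass, and each neighborhood is ordered by arrival. Space is measured in bits. Algorithms are randomized and succeed with probability at least $2/3$. A *factor-$\rho$ approximation* of $K$ is a number in $[K,\rho K]$.

As the alphabet is constant, the algorithm of [9] without sketching computes both kernels exactly in $h$ passes and $\tilde O(n)$ space. With sketching, the error stated in [9, Theorem 1] is $\varepsilon(K+R^{2p}\alpha T_{<\alpha})$. Here $R$ bounds the norms of the node vectors, and $T_{<\alpha}$ counts the node pairs with $\cos^p<\alpha\le1$. For unlabeled graphs and $k=1$ we have $T_{<\alpha}=0$, so the error is relative. For the cosine kernel it is at most $2\varepsilon n_Gn_H$. Theorems 1 and 2 therefore apply to that guarantee.

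**A tail bound.** Put $\lambda=3\ln n$. Let $Y$ be a sum of independent variables in $[0,M]$ with $\mathbb EY\le M$. Then $\mathbb Ee^{Y/M}\le e^{e-1}$, so
$$\Pr[Y>(\lambda-1)M]\le e^{e}n^{-3}. \tag{2}$$

## 3 Main results

We begin with a communication problem from which all three lower bounds follow. We then give the reductions, and finally the algorithms.

### Planted pointer chasing

**Definition 1.** Let $r,q,D\ge1$ be integers and let $Q$ be a finite set. A *pointer* is an element of $[q]\times Q$. There are $r+1$ players.

- Player 1 holds a pointer $x_1=(a_1,b_1)$.
- Player $i$, for $2\le i\le r$, holds functions $f_{i,j}:[q]\to[q]$ and $f'_{i,j}:[q]\to Q$ for $j\in[D]$.
- Player $r+1$ holds functions $g_j:[q]\to Q$ for $j\in[D]$.

In the *one-track* version we put $F_{i,j}(a,b)=(f_{i,j}(a),f'_{i,j}(a))$. In the *two-track* version $Q=[q]$, and we put $F_{i,j}(a,b)=(f_{i,j}(a),f'_{i,j}(b))$. Define $x_{i,j}=(a_{i,j},b_{i,j})$ by $x_{1,j}=x_1$ and $x_{i,j}=F_{i,j}(x_{i-1,j})$.

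Under the distribution NO, the pointer $x_1$ and all function values are independent and uniform. To sample from YES, we sample from NO, choose $j\in[D]$ uniformly, and overwrite $g_j(a_{r,j})$ with $b_{r,j}$.

The next bound does not depend on $|Q|$. This will let an element of $Q$ describe an entire bundle of edges.

**Lemma 1.** *In either version, suppose that each player converts its input into a list of edges, and that the lists are streamed in the order $r+1,r,\dots,1$. The acceptance probabilities under YES and NO of an $r$-pass algorithm with $B$ bits of memory differ by at most $r\sqrt{rB/(qD)}$. In particular, a difference of at least $1/4$ requires $B\ge qD/(16r^3)$.*

**Proof.** By averaging we may fix the random bits of the algorithm. We obtain a deterministic protocol with $r$ rounds. In each round the players $r+1,\dots,1$ in turn publish the memory state. For $1\le i\le r$, let $\Pi_i$ be the transcript up to and including the message of player $i+1$ in round $i$.

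All probabilities below refer to NO. We use the rectangle property: given a prefix of the transcript, the inputs are independent, and the conditional law of an input changes only when its owner speaks. Distance means total variation distance. Put $\eta=\sqrt{rB/(qD)}$.

*Random entries stay hidden.* For $i<r$, let $\theta_{i,j}(x)$ be the distance from uniform of the law of $F_{i+1,j}(x)$ given $\Pi_i$. For $i=r$, let
$$\theta_{r,j}(a,b)=\max\bigl(0,\;1-|Q|\Pr[g_j(a)=b\mid\Pi_r]\bigr).$$
The average of the latter over $b$ is the distance from uniform of $g_j(a)$ given $\Pi_r$. Each function $\theta_{i,j}$ takes values in $[0,1]$ and is determined by $\Pi_i$. We claim that, for uniform $j$ and $x$ independent of the inputs,
$$\mathbb E\,\theta_{i,j}(x)\le\eta. \tag{3}$$

Given all other inputs, the transcript is determined by the at most $rB$ bits sent by player $i+1$. The inputs are independent, so $\Pi_i$ has mutual information at most $rB$ with this player's input.

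For $i<r$, partition the pointers into classes of size $q$: by the value of $b$ in the one-track version, and by $b-a\bmod q$ in the two-track version. As $x$ ranges over a class and $j$ over $[D]$, the $qD$ variables $F_{i+1,j}(x)$ are independent and uniform. Their mutual informations with $\Pi_i$ therefore sum to at most $rB$. For $i=r$ the same holds for the $qD$ variables $g_j(a)$. Pinsker's and Jensen's inequalities give (3).

*The actual pointers stay hidden.* Let $\delta_i$ be the expected distance from uniform of the law of $x_{i,j}$ given $\Pi_i$, averaged over $j$. Player 1 has not spoken in $\Pi_1$, so $\delta_1=0$. Since $0\le\theta_{i,j}\le1$, inequality (3) gives
$$\mathbb E\,\theta_{i,j}(x_{i,j})\le\eta+\delta_i. \tag{4}$$

Let $i<r$. Player $i+1$ is silent between the end of $\Pi_i$ and the end of $\Pi_{i+1}$, and $x_{i,j}$ depends only on the inputs of players $1,\dots,i$. Hence the law of $x_{i+1,j}$ given $(\Pi_{i+1},x_{i,j})$ is at distance exactly $\theta_{i,j}(x_{i,j})$ from uniform. By convexity and (4), $\delta_{i+1}\le\delta_i+\eta$. It follows that $\delta_r\le(r-1)\eta$ and $\mathbb E\,\theta_{r,j}(x_{r,j})\le r\eta$.

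*Comparing the distributions.* Let $Z$ consist of $\Pi_r$ and the inputs of players $1,\dots,r$. Player $r+1$ never speaks after $\Pi_r$, so $Z$ determines the output.

For fixed $j$, YES equals NO conditioned on the event $g_j(a_{r,j})=b_{r,j}$, which has probability $1/|Q|$. By Bayes' rule and the rectangle property, the likelihood ratio of $Z$ is $|Q|\Pr[g_j(a)=b\mid\Pi_r]$, evaluated at $(a,b)=x_{r,j}$. The distance between the two laws of $Z$ is therefore $\mathbb E\,\theta_{r,j}(x_{r,j})$. Averaging over $j$ bounds the difference of acceptance probabilities by $r\eta$. ∎

In each reduction below, the kernel values under YES and NO are separated with probability $1-o(1)$. Thresholding a successful estimate then gives a difference of at least $1/3-o(1)\ge1/4$.

### Degree at least three

**Theorem 1.** *Fix $p\ge3$ and $0<\gamma\le p-2$, and let $3\le h=o(\log n/\log\log n)$. Any algorithm that computes a factor-$2n^{p-2-\gamma}$ approximation of $K_p$ on unlabeled directed acyclic graphs in $h-1$ passes uses*
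$$\Omega\!\left(\frac{n^{1+\frac{\gamma}{p(h-1)}}}{h^4\log^2n}\right)$$
*bits. In particular, $n\,\mathrm{polylog}(n)$ space requires $h$ passes.*

**Proof.** Set
$$q=\Big\lfloor\frac n{h+1}\Big\rfloor,\qquad t=\Big\lceil3h\lambda^{h-1}n^{\frac12-\frac\gamma{2p}}\Big\rceil,\qquad D=\Big\lfloor(q/t^2)^{\frac1{h-1}}\Big\rfloor .$$
Then $q/t^2\ge n^{\gamma/p}/(32h^3\lambda^{2(h-1)})$. Since $(32h^3)^{1/(h-1)}<30$ for $h\ge3$,
$$(q/t^2)^{\frac1{h-1}}\ge\frac{n^{\gamma/(p(h-1))}}{30\lambda^2}.$$
The right side tends to infinity, so $D$ is at least half of it. Also $D^{h-1}t^2\le q$.

*The graph.* We use the one-track problem with $r=h-1$ and $Q=[q]^t$. The graph $G$ has layers $L_0,\dots,L_h$, each a copy of $[q]$. An element of $Q$ is read as a $t$-tuple of nodes of $L_{h-1}$. Player $i$ creates the edges from $L_i$ to $L_{i-1}$, omitting repetitions.

- Player 1 adds an edge from $a_1\in L_1$ to every node of $L_0$.
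- Player $i$, for $2\le i\le h-2$, adds an edge from $f_{i,j}(u)\in L_i$ to $u$, for all $u\in L_{i-1}$ and $j\in[D]$.
- Player $h-1$ adds an edge from every entry of the tuple $f'_{h-1,j}(u)$ to $u$, for all $u\in L_{h-2}$ and $j\in[D]$.
- Player $h$ adds an edge from $v$ to every entry of the tuple $g_j(v)$, for all $v\in L_h$ and $j\in[D]$.

The graph $H$ is a second copy of $G$, created by the same players. By (1), $K_p(G,H)=M_p(G)^2$.

*The YES case.* Let $j$ be the planted index. The tuple $b_{r,j}$ equals both $f'_{h-1,j}(a_{h-2,j})$ and $g_j(a_{r,j})$. Regard $a_{r,j}$ as a node $v^*\in L_h$. For every entry $y$ of the tuple and every $u\in L_0$, the graph contains the walk
$$v^*\to y\to a_{h-2,j}\to\cdots\to a_1\to u .$$

The tuple is uniform, so its expected number of equal pairs of entries is at most $t^2/(2q)$. By Markov's inequality it has at least $t/2$ distinct entries, except with probability $t/q\le q^{-1/2}$. In that case $w(v^*)\ge(q+1)t/2\ge qt/2+k$, and
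$$M_p(G)\ge(qt/2)^p. \tag{5}$$

*The NO case.* For an upper bound we keep repeated edges. No walk is longer than $h$, so $w(v)=1+\sum_{v\to u}w(u)$.

Put $d_i=D$ for $2\le i\le h-2$ and $d_{h-1}=d_h=Dt$. Then $d_2\cdots d_h=D^{h-1}t^2\le q$. For $2\le i\le h-1$, each node of $L_{i-1}$ chooses $d_i$ independent uniform in-neighbors in $L_i$. Each node of $L_h$ chooses $d_h$ independent uniform out-neighbors in $L_{h-1}$.

Let $\bar w_i$ be the average of $w$ on $L_i$. We always have $\bar w_1=2$, and $\bar w_i=1+d_i\bar w_{i-1}$ for $2\le i\le h-1$. Hence $\bar w_i\le(i+1)d_2\cdots d_i$ for $1\le i\le h-1$.

We show by induction that $w\le hq\lambda^{i-1}$ on $L_i$. This holds for $i=1$. For $i\ge2$, condition on the edges of players $1,\dots,i-1$, and suppose that the bound holds on $L_{i-1}$. For $v\in L_i$, the variable $w(v)-1$ is a sum of independent variables in $[0,hq\lambda^{i-2}]$, with mean $d_i\bar w_{i-1}\le hq$. By (2), the bound fails at $v$ with probability $O(n^{-3})$. A union bound over all nodes shows that, with probability $1-o(1)$,
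$$M_p(G)\le n\,(hq\lambda^{h-1})^p. \tag{6}$$

The ratio of the bounds (5) and (6) is at least $(3/2)^pn^{(p-2-\gamma)/2}$. Its square exceeds $2n^{p-2-\gamma}$, so the algorithm distinguishes YES from NO. Lemma 1 gives the space bound $qD/(16h^3)$, as claimed. ∎

The proof explains the threshold. The background stays flat as long as $t^2D^{h-1}\le q$, while the bundle dominates once $t^p$ is sufficiently larger than $q$. The two conditions are compatible only for $p>2$.

### Half of the passes are always needed

In the next two proofs we use the parameters
$$\beta=\frac1{100p},\qquad D=\Big\lfloor\frac{n^{\beta/h}}{2\lambda}\Big\rfloor,\qquad \Lambda=2n^\beta .$$
If all in-degrees and out-degrees of a graph are at most $2\lambda D$, then at most $\Lambda$ walks of length at most $h$ start at any given node, and at most $\Lambda$ end there. For $h=o(\log n/\log\log n)$, $r\le h$ and $q=\Omega(n/h)$, the space bound of Lemma 1 is $n^{1+\Omega(1/h)}$.

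The first construction adapts the distance instance of [11], so as to cover odd depths and to produce a gap in the kernel.

**Theorem 2.** *Fix $p\ge1$ and let $3\le h=o(\log n/\log\log n)$. With fewer than $\lceil h/2\rceil$ passes, $n^{1+\Omega(1/h)}$ bits are needed for each of the following tasks on directed graphs:*

1. *a factor-2 approximation of $K_p$ on unlabeled graphs;*
2. *an estimate of $C_p$ with additive error $n_Gn_H/10$ on graphs with two labels.*

**Proof.** Use the two-track problem with $r=\lceil h/2\rceil-1$ and $q=\lfloor n/(6r)\rfloor$. The graph $G$ has outer layers $L_0,L'_0$ of size $n'=\lfloor n/3\rfloor$, and inner layers $L_i,L'_i$ of size $q$ for $1\le i\le r$. Edges follow the direction
$$L'_0\to L'_1\to\dots\to L'_r\to L_r\to\dots\to L_1\to L_0 .$$

- Player 1 joins every node of $L'_0$ to $b_1\in L_1'$, and joins $a_1\in L_1$ to every node of $L_0$.
- Player $i$, for $2\le i\le r$, adds all edges $u\to f'_{i,j}(u)$ from $L'_{i-1}$ to $L'_i$, and all edges $f_{i,j}(u)\to u$ from $L_i$ to $L_{i-1}$.
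- Player $r+1$ adds all edges $g_j(u)\to u$ from $L'_r$ to $L_r$.

By (2) with $M=D$, all degrees in the subgraph on the inner layers are at most $2\lambda D$ with probability $1-o(1)$. This also holds under YES, which changes only one edge.

Under YES, every node of $L'_0$ reaches every node of $L_0$ in $2r+1\le h$ steps. Under NO, the node $b_1$ reaches at most $D^{r-1}$ nodes of $L'_r$, and at most $D^{r-1}$ nodes of $L_r$ reach $a_1$. So $b_1$ reaches $a_1$ with probability at most $D^{2r-1}/q=o(1)$. We discard these exceptional events.

Let $H$ consist of one node with $k-1$ out-neighbors. Without labels, $K_p(G,H)=M_p(G)$. Under YES this is $\Omega(n^{p+1})$. Under NO there are at most $n\Lambda+2n'\Lambda\le2n\Lambda$ walks in $G$, so $M_p(G)\le(2n\Lambda)^p=O(n^{p+0.01})$.

For the cosine kernel, give label 1 to $H$ and to $L_0$, and label 0 to all other nodes. The contribution of $L_0$ is fixed, and the inner layers contribute between $0$ and $\Lambda$. Under NO, the layer $L'_0$ contributes nothing. Under YES, the string of each of its nodes contains a run of $n'$ ones and at most $1+\Lambda$ zeros, so the node contributes $1-o(1)$. The gap is $(1/3-o(1))n$, while the permitted error is at most $kn/10$.

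For $k=1$ the gap exceeds twice the error. For $k\ge2$ we replace $H$ by the complete directed graph on $k$ nodes, all labeled 1. Each of its strings contains the $k$-gram $1^k$ and no other, so the gap is multiplied by $k$ and again exceeds twice the error. Lemma 1 proves both claims. ∎

### Undirected graphs

An undirected edge stands for both of its orientations. Walks can now backtrack, and in the graph of Theorem 1 the backtracking walks would hide the bundle. We overcome this by marking one node and cloning the last layer.

**Theorem 3.** *Fix $p\ge3$ and $k=1$, and let $3\le h=o(\log n/\log\log n)$. A factor-2 approximation of $K_p$ on undirected graphs with two labels needs $n^{1+\Omega(1/h)}$ bits in $h-1$ passes.*

**Proof.** Take the construction of Theorem 1 with $t=\lceil n^{0.4}\rceil$ and the present value of $D$, and put $m=\lceil n^{0.1}\rceil$. Make three changes:

- Replace $L_0$ by a single node $o$, the only node with label 1.
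- Partition $L_h$ into fixed groups of size between $m$ and $2m$. Join each node to the entries of $g_j(v)$ for all $j$ and all $v$ in its group.
- Forget the edge directions.

Let $H$ be a single node with label 1. Then $K_p(G,H)=\sum_vz(v)^p$, where $z(v)$ counts the walks of length at most $h$ from $o$ to $v$.

Under YES, with probability $1-o(1)$, every node in the group of $v^*$ has $z(v)\ge t/2$. Thus $K_p=\Omega(n^{0.1}t^p)$.

Under NO, (2) gives two properties with probability $1-o(1)$. First, the subgraph on $L_0\cup\dots\cup L_{h-2}$ has degrees at most $2\lambda D$. Second, a node $u\in L_{h-2}$ and a different node of $L_{h-2}\cup L_h$ have at most $\lambda$ common neighbors in $L_{h-1}$. Indeed, given the neighbors of $u$, the second node makes at most $2mDt$ independent choices, and the expected number of hits is at most $2mD^2t^2/q\le1$.

Call a walk from $o$ of length at most $h$ *inner* if it avoids $L_{h-1}$. There are at most $\Lambda$ inner walks. Every other walk counted by $z$ consists of an inner walk of length $h-2$ to some $u\in L_{h-2}$, a step into $L_{h-1}$, and possibly one more step. A given inner walk has at most $\lambda$ such extensions to any $v\ne u$, and at most $Dt$ to $u$.

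So $z(v)\le2\lambda\Lambda$ except at $\Lambda$ or fewer nodes, where $z(v)\le2\Lambda Dt$. Since $t^p\ge n^{1.2}$,
$$K_p\le n(2\lambda\Lambda)^p+\Lambda(2\Lambda Dt)^p=O(n^{0.03}t^p).$$
Lemma 1 completes the proof. ∎

### Sketching from both ends

Fix one input graph, with adjacency matrix $A$ and feature matrix $X$, and put $h'=\lfloor h/2\rfloor$. One pass multiplies any stored vectors by $A$, from the left or from the right.

As shown in [9], the $k$-grams created by a concatenation depend only on short prefixes and suffixes. The next lemma uses the further observation that these are available for all depths after a single pass.

**Lemma 2.** *In $\lceil h/2\rceil$ passes and $\tilde O(n)$ space one can compute nonnegative matrices $Y_0,\dots,Y_{h'}$ such that $X=\sum_{i=0}^{h'}A^iY_i$.*

**Proof.** Let $X_i$ have rows $\phi(s_v^i)$ and let $J_0=X_0$. Then $X_i=AX_{i-1}+J_i$, where row $v$ of $J_i$ counts the $k$-gram occurrences in $s_v^i$ that do not lie inside one of its blocks $s_u^{i-1}$. Hence $X=\sum_{i=0}^hA^{h-i}J_i$.

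Call the first and the last $k-1$ letters of a string its *ends*, taking the whole string if it is shorter. Given the ends of all strings $s_u^{i-1}$, one pass computes $J_i$. We keep the last $k-1$ letters of the current prefix of $s_v^i$, and record the new $k$-grams when an edge $(v,u)$ arrives.

In the first pass we compute $J_1$ and store the first and last $k-1$ out-neighbors of each node. All strings are nonempty, so these neighbors determine the ends of every $s_v^i$, by induction on $i$. The second pass therefore yields all $J_i$.

Put $r=\lceil h/2\rceil\ge2$. Since $J_i$ is known by the end of pass $i$, Horner's rule computes $Y_{h'}=\sum_{i=0}^rA^{r-i}J_i$ during the first $r$ passes. For $i<h'$ we take $Y_i=J_{h-i}$. All entries have $O(h\log n)$ bits. ∎

> **Algorithm 1: Two-sided sketch**
>
> Input: a graph stream and a matrix $W$ with $N$ rows and one column per node.
>
> 1. Compute $Y_0,\dots,Y_{h'}$ as in Lemma 2.
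> 2. During the same passes, compute $WA,WA^2,\dots,WA^{h'}$.
> 3. Return $WX=\sum_{i=0}^{h'}(WA^i)Y_i$.

**Theorem 4.** *For the Weisfeiler-Lehman traversal and $0<\varepsilon<1$, $\lceil h/2\rceil$ passes and $\tilde O(n/\varepsilon^2)$ space suffice to compute:*

1. *$K_1$ exactly, and $K_2$ with relative error $\varepsilon$;*
2. *$C_p$ with additive error $\varepsilon n_Gn_H$;*
3. *a factor-$2n^{p-2}$ approximation of $K_p$, for $p\ge3$.*

**Proof.** Run Algorithm 1 on the two graphs, with independent matrices $W_G,W_H$ having $N=O(1/\varepsilon^2)$ rows. The space is $\tilde O(nN)$. For $K_1$, a single all-ones row suffices.

For $K_2$, take independent uniform entries $\pm N^{-1/2}$, as in [2]. For every fixed matrix $M$, the variable $\|WM\|_2^2$ has mean $\|M\|_2^2$ and variance at most $2\|M\|_2^4/N$. Two applications of Chebyshev's inequality show that $\|(W_GX_G)(W_HX_H)^T\|_2^2=(1\pm\varepsilon)K_2$ with probability at least $2/3$.

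For $C_p$, let each row of $W$ select an independent uniform node, and average $\cos^p$ over the $N^2$ selected pairs. The mean is $C_p/(n_Gn_H)$. The terms lie in $[0,1]$, and two terms are independent unless they share a sample. So the variance is at most $2/N$, and Chebyshev's inequality applies.

Finally, $X_GX_H^T$ has at most $n^2$ entries, so $K_p\le K_2^{p/2}\le n^{p-2}K_p$. The third claim follows from an estimate of $K_2$ with small constant relative error. ∎

Each graph is sketched separately. Summing the appropriate tensor powers of the rows of $WX$, normalized and rescaled in the cosine case, gives an explicit feature map as in [9].

### The price of one pass

Our last theorem shows that the space bound of Theorem 1 has the right form. We convert the remaining powers of $A$ into a Markov chain, sample its transitions, and correct the sampling error by Richardson iteration.

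**Theorem 5.** *For the Weisfeiler-Lehman traversal, $0<\varepsilon<1$ and an integer $0\le j<h'$, one can estimate $K_p$ with relative error $\varepsilon$ in $\lceil h/2\rceil+j$ passes and $\tilde O\big(n\,(n/\varepsilon^2)^{1/(j+1)}\big)$ space.*

**Proof.** Put $\eta=\varepsilon/(24p)$ and $N=\lceil16h^2(4n/\eta^2)^{1/(j+1)}\rceil$. We run the algorithm of Lemma 2 and approximate each vector $z=A^ly$, where $1\le l\le h'$ and $y$ is a column of $Y_l$.

*The chain.* Let $c_i=\mathbf 1^TA^i$. Define stochastic matrices by
$$P_i(u,v)=\frac{A_{vu}\,c_{i-1}(v)}{c_i(u)},$$
with a self-loop at $u$ if $c_i(u)=0$. For every vector $x$, right multiplication by $P_i$ maps $(c_i(u)x(u))_u$ to $(c_{i-1}(v)(Ax)(v))_v$.

The number $\sigma=c_ly$ equals $\|z\|_1$, and we may assume that it is positive. With the distribution $\mu(u)=c_l(u)y(u)/\sigma$ we get
$$\pi:=z^T/\sigma=\mu P_l\cdots P_1 .$$

In pass $i\le h'$ we compute $c_i$. In the same pass, weighted reservoir sampling draws $N$ independent samples from each row of $P_i$. Let $\hat P_i$ be the empirical transition matrix, which we store, and let $\Delta_i=\hat P_i-P_i$.

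*The estimator.* Expand $\pi=\mu(\hat P_l-\Delta_l)\cdots(\hat P_1-\Delta_1)$, and let $\hat\pi$ be the sum of the terms with at most $j$ factors $\Delta$.

Let $\nu_{i,a}$ be the sum of the terms with exactly $a$ such factors in the partial product ending at index $i$. Starting from $\nu_{l+1,0}=\mu$, with all other boundary values zero,
$$\nu_{i,a}=\nu_{i+1,a}\hat P_i+\nu_{i+1,a-1}(P_i-\hat P_i).$$
The vectors with $a=0$ need no further pass. Given those with index $a-1$, one pass computes their products with the matrices $P_i$, and hence all vectors with index $a$. So $\hat\pi$ takes $j$ further passes.

*The error.* For $T\subseteq[l]$, let $\xi_T$ be obtained from $\mu P_l\cdots P_1$ by replacing $P_i$ with $\Delta_i$ for $i\in T$. We claim that
$$\mathbb E\,\xi_T(v)^2\le N^{-|T|}\pi(v). \tag{7}$$

Suppose that a random row vector $\nu$ is independent of $\Delta_i$, and that $\mathbb E(\nu x)^2\le\omega x^2$ for every column vector $x$. Here $\omega$ is a fixed nonnegative row vector and $x^2$ is the entrywise square. Jensen's inequality gives $\mathbb E(\nu P_ix)^2\le\omega P_ix^2$. The rows of $\Delta_i$ are independent and centered, so
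$$\mathbb E(\nu\Delta_ix)^2\le\frac1N\sum_u\mathbb E[\nu(u)^2]\,(P_ix^2)(u)\le\frac1N\,\omega P_ix^2 .$$
Induction over the factors, starting from $\nu=\omega=\mu$, proves (7).

Substituting $\hat P_i=P_i+\Delta_i$ in the omitted terms expresses $\pi-\hat\pi$ as a combination of the $\xi_T$ with $|T|>j$. The coefficient of $\xi_T$ has absolute value at most $2^{|T|}$. By Minkowski's inequality,
$$\big(\mathbb E(\hat\pi(v)-\pi(v))^2\big)^{1/2}\le\sqrt{\pi(v)}\sum_{a>j}\Big(\frac{2h}{\sqrt N}\Big)^a\le\frac\eta2\sqrt{\frac{\pi(v)}n}\le\frac\eta4\Big(\pi(v)+\frac1n\Big).$$

The error is thus at most $\frac\eta2(\pi(v)+1/n)$ with probability at least $3/4$. The recurrence has depth at most $h$, and its matrices have absolute row sums at most 2. So $O(h+\log(n/\eta))$ bits of precision keep the rounding error below $\eta/(2n)$.

Take coordinatewise medians of $O(\log(nh))$ parallel repetitions, rescale by $\sigma$, sum over $l$, and add $Y_0$. With probability at least $2/3$ we obtain, for both graphs, a matrix $\hat X$ with $|\hat X-X|\le\eta(X+\bar X)$ entrywise. Here every row of $\bar X$ is the average row of $X$. Therefore, entrywise,
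$$|\hat X_G\hat X_H^T-X_GX_H^T|\le3\eta\,(X_G+\bar X_G)(X_H+\bar X_H)^T .$$
Averaging the rows or the columns of a matrix does not increase its $p$-norm. So the right side has $p$-norm at most $12\eta\|X_GX_H^T\|_p$, and $\|\hat X_G\hat X_H^T\|_p^p=(1\pm\varepsilon)K_p$. ∎

Now take $j=h'-1$ in Theorem 5 and $\gamma=p-2$ in Theorem 1. For $p\ge3$ and $3\le h=o(\log n/\log\log n)$, the space needed for a factor-2 approximation in $h-1$ passes lies between
$$n^{1+\frac{1-2/p}{h-1}}\qquad\text{and}\qquad n^{1+\frac1{\lfloor h/2\rfloor}},$$
up to polylogarithmic factors. At $h=\Theta(\log n/\log\log n)$ the upper bound becomes $n\,\mathrm{polylog}(n)$, so the restriction on the depth in Theorem 1 is necessary.

## 4 Conclusions

For constant kernel parameters and depths $3\le h=o(\log n/\log\log n)$, the $h$ passes used by KONG are optimal in near-linear space for polynomial kernels of degree at least three. With the Weisfeiler-Lehman traversal, $\lceil h/2\rceil$ passes are optimal for approximating the linear, quadratic and cosine kernels.

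Three questions remain open. The first is the constant in the exponent $1+\Theta(1/h)$. The second is whether $h$ passes are needed on graphs that are both undirected and unlabeled. The third concerns the breadth-first traversal with $k\ge2$, which our algorithms do not cover: its intermediate strings can be empty, so their ends need not be known after one pass.

## References

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS 2020. arXiv:1912.04524.

[2] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[3] S. Assadi, G. Hoppenworth, J. Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841.

[4] S. Assadi, R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. FOCS 2020.

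[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[6] V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, L. Yang. Matrix norms in data streams: faster, multi-pass and row-order. arXiv:1609.05885.

[7] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. STOC 2021.

[8] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251.

[9] M. Draief, K. Kutzkov, K. Scaman, M. Vojnovic. KONG: Kernels for ordered-neighborhood graphs. arXiv:1805.10014.

[10] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, J. Zhang. Graph distances in the data-stream model. *SIAM J. Comput.*, 2008.

[11] V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 2016. arXiv:1212.6925.

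[12] Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.

[13] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[14] D. Woodruff, Q. Zhang. Distributed statistical estimation of matrix products with applications. arXiv:1807.00878.

[15] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.
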